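# The Pyramid Profile: Near-Optimal Partial Matchings of Every Size in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sets of features both contain clutter, only some features have true counterparts, and their number is rarely known. A natural summary of the pair is then its *profile*: for every $k$, the cost of the cheapest matching with $k$ pairs. The pyramid match is fast, but its error grows with the logarithm of the feature range, and published accurate methods take superlinear time even for one $k$. We show that, in any fixed dimension and for polynomially bounded integer coordinates, the whole profile can be approximated in expected time linear in the number of features. Each estimate is at least the optimum and has expectation within a factor $1+\varepsilon$ of it. For any $k$, explicit correspondences are also obtained in linear time. The method corrects the pyramid match with a sparse set of shortcuts, which different bins optimize at different rates. It also yields a single ranked matching that is within a constant factor of optimal for every size and every concave cost.

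**Keywords:** partial matching, sets of features, histogram pyramid, partial optimal transport, outliers, linear-time approximation scheme

## 1. Introduction

Images, shapes and documents are often described by unordered sets of local features, and two such sets are compared by pairing their features. Some features should stay unpaired, because they come from the background or because their counterparts are occluded.

Grauman and Darrell (2007) showed that a partial matching can be scored in linear time by intersecting histograms at increasing bin sizes. Their pyramid match leaves two questions open. The first concerns accuracy: for $d$-dimensional features with range $D$, the guarantee is a factor $O(d\log D)$. The second concerns clutter: every feature of the smaller set must be matched, although both sets may contain outliers. To allow for these, one asks for the best matching with $k$ pairs. Since the right $k$ is unknown, one would like the answer for every $k$.

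In this work we resolve both questions in fixed dimension. We approximate the optimal cost for all $k$, each within an expected factor $1+\varepsilon$, in linear total time.

The algorithm rests on three ideas. First, a few extra pairs of points, called shortcuts, make the pyramid match accurate, and choosing them is a convex problem. Second, most bins need only a constant number of optimization steps, and the rare bins that need more can take them while the others wait. Third, a simple local quantity bounds from below the marginal cost at which an optimal matching first uses a bin. A bin can be ignored before that point, and again once the total cost dwarfs its contribution. On average, each bin therefore takes part in a constant number of the problems that make up the profile.

## 2. Related Work

In this section we review approximations by pyramids, accurate matching algorithms, and the tools that we borrow.

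Randomly shifted grids were used to approximate bijective matchings by Charikar (2002) and by Indyk and Thaper (2003). Grauman and Darrell (2007) extended the analysis to sets of unequal size. For $d\ge2$, every $L_1$ embedding of the earth mover's distance on the grid has distortion $\Omega(d\log D)$ (Gartland et al., 2026), so a better embedding cannot remove the error.

For bijective matchings, Sharathkumar and Agarwal (2012) gave a near-linear approximation scheme. Khesin et al. (2019) treated weighted points by using a quadtree as a preconditioner in the framework of Sherman (2017). Fox and Lu (2023) obtained deterministic time $O(n\varepsilon^{-(d+2)}\log^5n\log\log n)$. Oh et al. (2026) gave a near-linear scheme for matching with penalties on unmatched points. Their error is relative to a total that includes the penalties, which may far exceed the cost of the matched pairs.

For a prescribed $k$, Agarwal et al. (2019) gave a planar algorithm whose time grows as $k^{3/2}$. General minimum-cost flow (Chen et al., 2022), applied to a spanner, gives time $n^{1+o(1)}$. The full profile was studied by Phatak et al. (2023), and on the line by Angrick et al. (2026). Table 1 compares these results.

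| Method | Sizes | Guarantee | Time |
|---|---|---|---|
| Pyramid match | $k=m$ | $O(\log D)$, expected | $O(n\log D)$ |
| Fox and Lu | $k=m=n$ | $1+\varepsilon$ | $n\operatorname{polylog}n$ |
| Oh et al. | set by penalties | $1+\varepsilon$ | $n\operatorname{polylog}n$ |
| Agarwal et al. ($d=2$) | one $k$ | $1+\varepsilon$ | $(n+k^{3/2})\operatorname{polylog}n$ |
| Minimum-cost flow | all $k$, by repeated calls | $1+\varepsilon$ | $n^{1+o(1)}$ |
| Phatak et al. | all $k$ | additive error | $O(n^2)$ |
| Angrick et al. ($d=1$) | all $k$ | exact | $O(n\log^2n)$ |
| **This paper** | **all $k$** | **$1+\varepsilon$, expected** | **$O(n)$** |

*Table 1: Matching sets of sizes $m\le n$, with the dimension and accuracy fixed.*

Our shortcuts resemble the portals of Arora (1998), and our use of the pyramid is closest to that of Khesin et al. Multiplicative weights were used to improve crude transport approximations by Zuzic (2023), and our update rule is that of Cesa-Bianchi et al. (2007). Spending unequal effort at different scales is familiar from multigrid methods and from Henzinger et al. (1997). We round flows one bit at a time, as in Cohen (1995). The new ingredients are the locally chosen update rates and the structural bounds of Section 5, which let all values of $k$ share one linear budget of work.

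## 3. Approach

We first state the result. We then describe how shortcuts modify the pyramid match, where they are placed, and how they are optimized.

### 3.1 Preliminaries

Fix a dimension $d$ and a norm on $\mathbb R^d$ that can be evaluated in constant time. Scale the norm, and choose a constant $K$, so that
$$\|z\|\le\|z\|_\infty,\qquad \|z\|_1\le K\|z\|.$$
Let $\mathbf X$ and $\mathbf Y$ be multisets in $\{0,\dots,D-1\}^d$ of sizes $m\le n$, where $D\le n^{O(1)}$ is a power of two. A *$k$-matching* consists of $k$ disjoint pairs $(x,y)\in\mathbf X\times\mathbf Y$, and its cost is $\sum\|x-y\|$. Let $\mathrm{OPT}_k$ be the least cost of a $k$-matching. The partial matching cost of Grauman and Darrell is $\mathrm{OPT}_m$.

Real arithmetic has unit cost, as do rounding and word operations on numbers of magnitude $(n/\varepsilon)^{O(1)}$. Constants may depend on $d$, the norm, and the exponent bounding $D$. We write $\log$ for $\log_2$ and $t_+$ for $\max(t,0)$.

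**Theorem 1**

*For $0<\varepsilon\le1/2$, a randomized algorithm with expected running time $O(n\,\varepsilon^{-O(d)})$ computes numbers $\hat c_1\le\dots\le\hat c_m$ such that, for every $k$,*
$$\mathrm{OPT}_k\le\hat c_k\quad\text{always},\qquad E[\hat c_k]\le(1+\varepsilon)\,\mathrm{OPT}_k .$$
*For any given $k$, it also finds a $k$-matching of cost at most $\hat c_k$ within the same time bound.*

*With an additional factor $O(\log\log n)$ in the time, the bounds $\hat c_k\le(1+\varepsilon)\mathrm{OPT}_k$ hold for all $k$ simultaneously with probability at least $1/2$.*

The only randomness is a translation of both sets by one uniform vector from $\{0,\dots,D-1\}^d$. The bins at level $i$ are the aligned cubes of side $2^i$, for $0\le i\le L=\log D+1$. Level $L$ has one occupied bin, and a union bound over the coordinates gives
$$\Pr(p\text{ and }q\text{ are separated at level }i)\le K\|p-q\|/2^i.\tag{1}$$

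Let $P$ be the set of occupied locations; we may assume $|P|\ge2$. The distinct nonempty intersections of $P$ with bins form a tree under inclusion. It has $O(n)$ nodes, its leaves are single locations, and each internal node has between $2$ and $2^d$ children. Let $\ell(u)$ be the lowest level at which node $u$ occurs, and put
$$\sigma(u)=2^{\ell(u)}-1.$$
Then $u$ has diameter at most $\sigma(u)$, and $\sigma$ at least doubles from child to parent. We write $p\wedge q$ for the smallest node containing $p$ and $q$, and $\operatorname{dist}$ for the number of tree edges between two nodes.

Let $h(p)$ be the multiplicity of $p$ in $\mathbf X$ minus its multiplicity in $\mathbf Y$. Functions on $P$ are extended to subsets by summation.

### 3.2 The Pyramid Match with Shortcuts

For a function $g$ on $P$ and a number $z\ge0$ of outliers, define
$$\mathcal D_i(g)=\sum_{\text{bins }B\text{ at level }i}g(B\cap P)_+,\qquad \mathcal P(g,z)=\sum_{i=0}^{L-1}2^i\big(\mathcal D_i(g)-z\big)_+ .$$
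Here $\mathcal D_i(h)$ is the directed distance of Grauman and Darrell. The function $\mathcal P$ is the cost of a pyramid match that stops when $z$ points of the first set remain.

A *shortcut* is an ordered pair $e=(p,q)$ of locations. It costs $c_e=\|p-q\|+\eta$, where $\eta>0$ is a small fee. A *flow* $f$ assigns an amount $f_e\ge0$ to each shortcut in some list. Moving these amounts changes $h$ into
$$h_f=h+\sum_{e=(p,q)}f_e(\mathbf 1_q-\mathbf 1_p).$$
Our objective is
$$\Phi(f,k)=\sum_ec_ef_e+\mathcal P(h_f,\,m-k).$$
It is convex in $f$ and nondecreasing in $k$.

**Proposition 1**

*Given an integral flow $f$, a $k$-matching of cost at most $\Phi(f,k)$ can be found in time $O(n+\sum_ef_e)$.*

**Proof:**

For each unit of flow on $(p,q)$, add a copy of $p$ to $\mathbf Y$ and a copy of $q$ to $\mathbf X$, and link the two copies. The enlarged sets $\mathbf X'$ and $\mathbf Y'$ have difference $h_f$.

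Visit the nodes in order of level, matching free points of $\mathbf X'$ and $\mathbf Y'$ within each node. Stop when $m-k$ points of $\mathbf X'$ remain. With linked lists this takes the stated time. Exactly $(\mathcal D_i(h_f)-(m-k))_+$ pairs are formed above level $i$. A pair formed at level $j$ has length at most $\sum_{i<j}2^i$, so the total length is at most $\mathcal P(h_f,m-k)$.

From each point of $\mathbf X$, follow pairs and links alternately. These $m$ chains are disjoint, and at most $m-k$ end at a free point of $\mathbf X'$. The others end in $\mathbf Y$. Join the ends of $k$ of them and apply the triangle inequality. ∎

### 3.3 Choosing the Local Resolution

A node needs finer treatment if the tree below it is bushy, or if its children lie very close together. To measure the first, let
$$W(v)=\sum_{\text{nodes }u\subseteq v}(3/4)^{\operatorname{dist}(u,v)}.$$
To measure the second, let $\gamma^*(v)$ be the least distance between locations in different children of an internal node $v$. We will compute a number $\gamma(v)\in[\gamma^*(v)/2,\gamma^*(v)]$. Put
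$$\hat\rho(v)=\big\lceil\max\{4\log W(v),\ \log(\sigma(v)/\gamma(v))\}\big\rceil,$$
with $\hat\rho=0$ at leaves.

Choose an integer $\rho_0=O(\log(1/\varepsilon))$ such that $\rho_0\ge\max\{28(d+2),\,12K+1\}$ and $0.8^t\le\varepsilon/(8t^2)$ for all $t\ge\rho_0$. The *rank*, *resolution* and *toll* of $v$ are
$$\rho(v)=\rho_0+\max_u\{\hat\rho(u)-4(d+2)\operatorname{dist}(u,v)\},\qquad R(v)=\frac{\rho(v)^2}{\varepsilon},\qquad \theta(v)=\frac{\sigma(v)}{R(v)}.$$
The ranks of adjacent nodes differ by at most $\rho_0/7$. Hence, for a child $u$ of $v$,
$$\tfrac34\le R(u)/R(v)\le\tfrac43,\qquad \theta(u)\le\tfrac23\theta(v).\tag{2}$$

We partition each internal node $v$ in two ways. Its *ports* are the maximal nodes $u\subset v$ with $\sigma(u)\le\theta(v)$. Its *clusters* are the maximal nodes $u\subset v$ with $\sigma(u)\le s(v)$, where $s(v)=2^{-\rho(v)}\sigma(v)$.

The clusters lie within distance $\rho(v)$ of $v$, so there are at most $W(v)(4/3)^{\rho(v)}$ of them. Since $W(v)\le2^{\rho(v)/4}$ and $2^{1/4}\cdot\frac23<0.8$,
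$$(\text{number of clusters})\cdot s(v)\le0.8^{\rho(v)}\sigma(v)\le\theta(v)/8.\tag{3}$$
In particular, each cluster lies in a port. The ports lie within distance $\log R(v)+1$ of $v$, so there are at most $(2R(v))^d$ of them. The choice of $\rho_0$ also gives $\log R(v)=O(\rho(v))$.

Represent each node $a$ by a leaf $p_a\in a$ nearest to it in the tree. Node $v$ owns one shortcut $(p_a,p_b)$ for every ordered pair $a,b$ of its ports, including $a=b$. Call this list $E_v$.

If $p_a$ is at distance $j$ from $a$, then $a$ has at least $2^j$ descendants at that distance, so $W(a)\ge(3/2)^j$ and $j\le\rho(a)$. For a port of $v$ we have $\rho(a)=O(\rho(v))$. Thus the tree path between the ends of a shortcut in $E_v$ has $O(\rho(v))$ edges.

### 3.4 The Profile Algorithm

We attach four numbers to each internal node $v$.

- **Price.** Call a port positive if it contains a cluster $A$ with $h(A)>0$, and negative if it contains one with $h(A)<0$; it may be both. Minimize $\|p_a-p_b\|+2\theta(v)$ over positive ports $a$ and negative ports $b$. The price $\lambda(v)$ is this minimum, rounded up to a multiple of the smallest toll of an internal node. If there are no such ports, $\lambda(v)=\infty$.
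- **Weight.** Let $w(v)=8^{-\rho(v)}\theta(v)$.
- **Capacity.** The number of new pyramid matches at an internal node $u$ is $N(u)=\sum_{\text{children }u'}h(u')_+-h(u)_+$. Let
$$\mu(v)=\sum_{\text{internal }u\subseteq v}2^{-\operatorname{dist}(u,v)}N(u),\qquad\kappa(v)=1+2^{\rho(v)}\mu(v).$$
- **Loss.** Let $\nu(v)$ be $\sigma(v)\kappa(v)$ rounded up to a power of two.

Let $S(v)$ be the total loss of all nodes $u$ with $\nu(u)\le\nu(v)$. Sort the internal nodes by increasing price.

The algorithm performs one run for each *budget* $C=(1+\varepsilon)^i/K$, $i=0,1,\dots$, up to the first that is at least $14mD$. The run uses the fee $\eta=\varepsilon C/m$.

A node $v$ is *open* if $\lambda(v)\le C$ and the nodes before it have total weight at most $C$. The open nodes form a prefix of the order, and since $w(v)\le\lambda(v)$,
$$\sum_{v\text{ open}}w(v)\le2C.\tag{4}$$
An open node is *active* if $S(v)>\varepsilon C$ and $\sigma(v)\ge\eta$. Only shortcuts of active nodes carry flow.

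**One run.** Time $\tau$ goes from $0$ to $1$. For each active node $v$, put
$$\Lambda(v)=\ln\big(\kappa(v)\,8^{\rho(v)}|E_v|\big),$$
and let $T(v)$ be the least power of two that is at least $R(v)^4\Lambda(v)$. Node $v$ divides time into $T(v)$ equal periods. Its shortcuts start at $f_e=8^{-\rho(v)}/|E_v|$, and they are constant during each period.

Let $k(\tau)$ be the largest $k\in\{0,\dots,m\}$ with $\Phi(f(\tau),k)\le(1+3\varepsilon)C$, or $-1$ if there is none. The run aims at the next size, $k'(\tau)=\min\{k(\tau)+1,m\}$. For a non-root node $u$ with parent $u^+$, put
$$\alpha_i=\mathbf 1[\mathcal D_i(h_f)>m-k'],\qquad \zeta_u=\mathbf 1[h_f(u)>0]\sum_{\ell(u)\le i<\ell(u^+)}2^i\alpha_i .$$
A subgradient of $\Phi(\cdot,k'(\tau))$ at $f(\tau)$ is then given, for $e=(p,q)$, by
$$g_e(\tau)=c_e+\sum_{u\ni q,\ u\not\ni p}\zeta_u-\sum_{u\ni p,\ u\not\ni q}\zeta_u.\tag{5}$$
For $e\in E_v$, each sum lies in $[0,\sigma(v)]$ and $c_e\le2\sigma(v)$. Therefore $|g_e|\le3\sigma(v)$.

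At the end of each of its periods, node $v$ takes the average $\bar g_e$ of $g_e$ over that period and sets
$$f_e\leftarrow f_e\Big(1-\frac{\bar g_e}{3\sigma(v)R(v)^2}\Big),\qquad e\in E_v.\tag{6}$$
The run returns $k_C=\max_\tau k(\tau)$.

**Output.** Let $k_0=m-\mathcal D_0(h)$, the size of the largest matching of cost zero. We output $\hat c_k=0$ for $k\le k_0$, and otherwise
$$\hat c_k=(1+5\varepsilon)\min\{C:k_C\ge k\}.$$

## 4. Efficiency

The work at an internal node is polynomial in
$$H(v)=R(v)\log(2+\mu(v)).$$
We show that this quantity is small on average, and then that few runs involve any given node.

**Proposition 2**

*For each fixed $c\ge1$, we have $E\big[\sum_vH(v)^c\big]=O(n\,\varepsilon^{-2c-1})$.*

**Proof:**

Each node contributes a geometric series to the values $W$ of its ancestors, so $\sum_vW(v)=O(n)$. In the same way, $\sum_v\mu(v)\le2\sum_uN(u)\le2m$.

Fix a minimum spanning tree of $P$, independently of the shift. Let $v$ be an internal node at level $i$, and let $p,q$ attain $\gamma^*(v)$. Every edge on the spanning tree path from $p$ to $q$ has length at most $\gamma^*(v)$. One of these edges leaves the level-$(i-1)$ bin of $p$; charge $v$ to it. An edge of length $a$ is charged at most twice at level $i$, and only if $a\le2^i$ and its ends are separated at level $i-1$. By (1), its expected contribution to $\sum_v(\sigma(v)/\gamma^*(v))^{1/4}$ is at most
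$$\sum_{i:\,2^i\ge a}2\cdot\frac{2Ka}{2^i}\Big(\frac{2^i}{a}\Big)^{1/4}=O(1).$$
It follows that $E\big[\sum_v2^{\hat\rho(v)/4}\big]=O(n)$.

At most $2^{(d+1)j}$ nodes lie at distance $j$ from a given node. Hence
$$\sum_v2^{(\rho(v)-\rho_0)/4}\le\sum_u2^{\hat\rho(u)/4}\sum_{j\ge0}2^{(d+1)j-(d+2)j}=2\sum_u2^{\hat\rho(u)/4}.$$
This gives $E\big[\sum_vR(v)^{2c}\big]=O(n\rho_0^{4c}\varepsilon^{-2c})$. To finish, use $H^c\le R^{2c}+\log^{2c}(2+\mu)$ and $\log^{2c}(2+\mu)=O(1+\mu)$. ∎

**Proposition 3**

*Put $t(v)=H(v)^{2d+6}$. The preprocessing takes time $O(n+\sum_vt(v))$. A run takes time $O(\sum_{v\text{ active}}t(v))+(\varepsilon^{-1}\log n)^{O(1)}$.*

**Proof:**

*Preprocessing.* We use the following known result (Callahan and Kosaraju, 1995; Chan, 2008). For polynomially bounded integer coordinates, one can build in time $O(n)$ both the tree and a list of $O(n)$ pairs of disjoint nodes with two properties. Any two distinct locations lie on opposite sides of some listed pair, and both nodes of a listed pair have diameter at most half the distance between them.

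Assign each listed pair $(a,b)$ to its lowest common ancestor, in constant time (Harel and Tarjan, 1984). Half the least value of $\|p_a-p_b\|$ assigned to $v$ is a valid $\gamma(v)$. An upward pass computes $W$, $\mu$ and the representatives. An upward and a downward pass compute $\rho$.

The clusters need not be listed. For each non-root node $a$, compute the maximum of $\sigma(u^+)$ over nodes $u\subseteq a$ with $h(u)>0$. A port $a$ of $v$ is positive exactly when this maximum exceeds $s(v)$, because a node $u\subseteq a$ with $\sigma(u^+)>s(v)$ is a union of clusters. Negative ports are found in the same way.

We always have $\rho(v)=O(\log(n/\varepsilon))$. Thus the prices and losses have integer keys of size $(n/\varepsilon)^{O(1)}$ and can be radix sorted. As $C$ grows, nodes open in the sorted order, and each is active for an interval of budgets. One sweep therefore maintains the active lists.

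*A run.* All updates occur at multiples of $1/\max_vT(v)$, which we call ticks. There are $(\varepsilon^{-1}\log n)^{O(1)}$ ticks.

Changing $f_e$, for $e\in E_v$, changes $h_f(u)$ at $O(\rho(v))$ nodes. Each such node contributes to $\mathcal D_i$ for an interval of levels, so its change can be recorded in a difference array in constant time. At each tick we spend time $O(L\log n)$ to recompute all $\mathcal D_i$, to find $k(\tau)$ by binary search, and to advance the integrals
$$\Gamma_j(\tau)=\int_0^\tau\sum_{i<j}2^i\alpha_i .$$
While $h_f(u)$ is unchanged, the integral of $\zeta_u$ is $\mathbf 1[h_f(u)>0]$ times the increment of $\Gamma_{\ell(u^+)}-\Gamma_{\ell(u)}$. It can therefore be brought up to date in constant time whenever $u$ is accessed. By (5), an update (6) takes time $O(\rho(v))$. Nodes on no active shortcut's path are never accessed.

The total work for $v$ is $O(T(v)|E_v|\rho(v))$. Since $\Lambda(v)=O(H(v))$, this is $O(t(v))$. ∎

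**Proposition 4**

*All runs together take expected time $O(n\,\varepsilon^{-O(d)})$.*

**Proof:**

There are $O(\varepsilon^{-1}\log n)$ runs, so the additive terms in Proposition 3 total $O(n\varepsilon^{-O(1)})$. It remains to sum $t(v)$ over the pairs $(v,C)$ with $v$ active. For such a pair, put
$$r=\frac{S(v)}{\varepsilon C}>1,\qquad Z(v)=\frac{\nu(v)}{w(v)}.$$
We have $\log Z(v)=O(H(v))$. So each $v$ belongs to $O(H(v)/\varepsilon)$ pairs with $r\le Z(v)^2$, and these contribute $O(t(v)^2/\varepsilon)$.

For the other pairs, use
$$t(v)\le t(v)^2r^{-1/4}+r^{1/4}.$$
The first term sums over $C$ to $O(t(v)^2/\varepsilon)$.

For the second term, group the nodes by their loss $\nu$. The nodes of one group share the value $S(v)=S_\nu$, and so they share $r$. Those with $Z(v)^2<r$ have weight greater than $\nu r^{-1/2}$. By (4), at most
$$\frac{2Cr^{1/2}}{\nu}=\frac{2S_\nu}{\varepsilon\nu}\,r^{-1/2}$$
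of them are active. Multiplying by $r^{1/4}$ and summing over $C$ gives $O(\varepsilon^{-2}S_\nu/\nu)$. Since losses are powers of two, each node contributes at most $2$ to $\sum_\nu S_\nu/\nu$.

The total is $O\big(\varepsilon^{-1}\sum_vt(v)^2+\varepsilon^{-2}n\big)$, and Proposition 2 applies. ∎

## 5. Approximation Error Bounds

We compare the algorithm with matchings that are optimal for the perturbed distance
$$\delta(p,q)=\|p-q\|+6\,\theta(p\wedge q).$$
Let $O_k$ be the least $\delta$-cost of a $k$-matching, with $O_0=0$. Note that $\mathrm{OPT}_k\le O_k\le14mD$. After the next proposition, every statement in this section holds for every shift.

**Proposition 5**

*For every $k$, we have $E[O_k]\le(1+\varepsilon)\mathrm{OPT}_k$.*

**Proof:**

Let $a=\|p-q\|>0$. The level $i$ of $v=p\wedge q$ satisfies $2^i-1\ge a$. Number these possible levels $j=0,1,\dots$ in increasing order. At the $j$th one we have $\sigma(v)/\gamma(v)\ge2^j$, so $\theta(v)\le\varepsilon2^i/(\rho_0+j)^2$. By (1), that level occurs with probability at most $2Ka/2^i$. Thus
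$$E[\theta(p\wedge q)]\le2K\varepsilon a\sum_{j\ge0}(\rho_0+j)^{-2}\le\varepsilon a/6.$$
Sum this over a fixed optimal $k$-matching. ∎

The next proposition explains the price and the capacity. It says when an optimal matching can use a node, and how heavily.

**Proposition 6**

*Let $\pi$ be a $j$-matching of $\delta$-cost $O_j$, and let $v$ be an internal node. At most $\kappa(v)-1$ pairs $(x,y)\in\pi$ have $x\wedge y=v$. If there is such a pair, then*
$$\lambda(v)\le O_j-O_{j-1}.$$

**Proof:**

Write $s=s(v)$ and $\theta=\theta(v)$. Two points in one cluster have distance at most $s$ and $\delta$-distance at most $7s$.

Form a directed multigraph whose vertices are the clusters of $v$ and the set $P\setminus v$. Each pair $(x,y)\in\pi$ with ends in different vertices gives an arc from the vertex of $x$ to that of $y$. Call the arc *high* if $x\wedge y\supseteq v$, and *low* otherwise. A low arc stays inside one child of $v$. At each cluster, pair off as many incoming arcs with outgoing arcs as possible. This divides the arcs into trails.

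Let $e$ be a pair with $x\wedge y=v$. Extend it along its trail in both directions for as long as the arcs are low. We obtain a walk from a cluster $A$ to a cluster $B$, whose parts before and after $e$ lie in different children of $v$. Deleting cycles from each part leaves a simple path through $e$,
$$(x_0,y_1),\ (x_1,y_2),\ \dots,\ (x_{r-1},y_r),$$
where $x_0\in A$, $y_r\in B$, and $x_i,y_i$ share a cluster for $0<i<r$.

Replace these pairs by the pairs $(x_i,y_i)$, $0<i<r$. The result is a $(j-1)$-matching $\pi^-$ in which $x_0$ and $y_r$ are free. The removed pairs have $\delta$-cost at least $\|x_0-y_r\|-(r-1)s+6\theta$, and the new pairs have $\delta$-cost at most $7(r-1)s$. By (3),
$$\delta(\pi)-\delta(\pi^-)\ge\|x_0-y_r\|+5\theta.\tag{7}$$

The optimality of $\pi$ now has two consequences.

1. *The cluster $A$ contains no point $y'$ of $\mathbf Y$ that is free in $\pi$.* Otherwise we could add $(x_0,y')$ to $\pi^-$ at cost at most $7s\le\theta$, obtaining a $j$-matching cheaper than $\pi$.

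2. *No high arc $(x',y')$ enters $A$.* Such an arc differs from $e$, so it belongs to $\pi^-$. Replace it by $(x',y_r)$ and $(x_0,y')$. The node $x'\wedge y'$ contains $v$, and hence $y_r$, so $\theta(x'\wedge y_r)\le\theta(x'\wedge y')$. The cost rises by at most $\|y'-y_r\|+7s\le\|x_0-y_r\|+\theta$. By (7), this again gives a cheaper $j$-matching.

Symmetrically, $B$ contains no free point of $\mathbf X$, and no high arc leaves $B$.

So the trail through $e$ starts at $A$, ends at $B$, and has no other high arc. The number of trails starting at $A$ is its out-degree minus its in-degree. By the first consequence, this is at most $h(A)$. Likewise, at most $-h(B)$ trails end at $B$. The number of pairs with $x\wedge y=v$ is therefore at most
$$\min\Big\{\sum_Ah(A)_+,\ \sum_A(-h(A))_+\Big\}=\sum_Ah(A)_+-h(v)_+,$$
where the sums run over all clusters. The right side telescopes to the sum of $N(u)$ over the nodes $u\subseteq v$ strictly above the clusters. These nodes lie within distance $\rho(v)$ of $v$, so the sum is at most $2^{\rho(v)}\mu(v)=\kappa(v)-1$.

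Finally, $h(A)>0>h(B)$, so $x_0$ lies in a positive port $a$ and $y_r$ lies in a negative port $b$. Allowing $\theta$ for the rounding of the price,
$$\lambda(v)\le\|p_a-p_b\|+3\theta\le\|x_0-y_r\|+5\theta.$$
By (7) and $\delta(\pi^-)\ge O_{j-1}$, this is at most $O_j-O_{j-1}$. ∎

An optimal matching may still use nodes that are not open. We show that in this case the open nodes supply substitutes that cost no more.

**Proposition 7**

*Suppose $O_k\le C$. In the run with budget $C$, there is a flow $f^*$ on the shortcuts of the active nodes such that, with $F(v)=\sum_{e\in E_v}f^*_e$,*
$$\Phi(f^*,k)\le(1+2\varepsilon)C,\qquad F(v)\le\kappa(v),\qquad\sum_v\theta(v)F(v)\le C/2.$$

**Proof:**

We first build a $k$-matching in which each pair of nonzero length is assigned to an open node containing it. If $(x,y)$ is assigned to $v$ and its ends lie in the ports $a$ and $b$, its *charge* is $\|p_a-p_b\|+2\theta(v)$. We will arrange that the charges total at most $C$, and that each $v$ receives at most $\kappa(v)$ pairs. Note that a pair assigned to $x\wedge y$ has charge at most $\delta(x,y)$.

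*Step 1: the initial matching.* Suppose that every node of price at most $C$ is open. Take a $k$-matching of $\delta$-cost $O_k$ and assign each pair to $x\wedge y$. Proposition 6 gives the required properties, and we go to Step 3.

Otherwise, the open nodes have total weight greater than $C$. Let $\lambda^*$ be their largest price. Let $j\le k$ be the largest index with $j=0$ or $O_j-O_{j-1}<\lambda^*$. Then
$$O_j+(k-j)\lambda^*\le O_k\le C.\tag{8}$$
Take a $j$-matching of $\delta$-cost $O_j$ and assign each pair to $x\wedge y$. By Proposition 6, each node $v$ that is used has price below $\lambda^*$, so it is open, and it receives at most $\kappa(v)-1$ pairs.

*Step 2: adding $k-j$ pairs.* For each open $v$, fix clusters $A_v$ and $B_v$ with $h(A_v)>0>h(B_v)$, lying in the two ports that define $\lambda(v)$. Say that a pair *blocks* $v$ if it has exactly one end in $A_v$ or exactly one end in $B_v$.

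We claim that a pair with $x\wedge y=u$ blocks total weight at most $2\theta(u)$. Every node that it blocks contains $x$ or $y$. Those contained in $u$ lie on two chains, and by (2) their weights total at most $2\cdot3\theta(u)/8$. Now let $v$ be a blocked ancestor of $u$ at distance $i\ge1$. Then $u$ strictly contains a cluster of $v$, so $\sigma(u)>2^{-\rho(v)}\sigma(v)$ and $i<\rho(v)$. By (2),
$$w(v)\le8^{-\rho(v)}\,2^{\rho(v)}(4/3)^i\,\theta(u)\le2^{-i}\theta(u).$$
Summing over $i$ proves the claim.

Thus each pair blocks weight at most its charge. As long as the charges total at most $C$, some open node $v$ is unblocked. Then $A_v$ contains a free point of $\mathbf X$, and $B_v$ contains a free point of $\mathbf Y$. Match them and assign the pair to $v$. Its charge is at most $\lambda(v)\le\lambda^*$. It also blocks $v$, so $v$ receives at most one added pair. By (8), we can do this $k-j$ times.

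*Step 3: the flow.* For each pair assigned to an active node, put one unit on that node's shortcut $(p_a,p_b)$. This defines $f^*$. The two bounds on $F$ follow, since each charge is at least $2\theta(v)$.

The function $h_{f^*}$ is a sum of $m-k$ positive units, some negative units, and terms $\mathbf 1_p-\mathbf 1_q$. A pair that uses a shortcut gives the terms $\mathbf 1_x-\mathbf 1_{p_a}$ and $\mathbf 1_{p_b}-\mathbf 1_y$, and any other pair gives $\mathbf 1_x-\mathbf 1_y$. So $\mathcal D_i(h_{f^*})-(m-k)$ is at most the number of terms whose locations are separated at level $i$. Consequently $\mathcal P(h_{f^*},m-k)$ is at most the sum of $\sigma(p\wedge q)$ over the terms.

In the resulting bound on $\Phi(f^*,k)$, a pair at an active node contributes at most its charge plus $\eta$. A pair at a node with $\sigma(v)<\eta$ contributes at most $\eta$. All other assigned pairs are at nodes with $S(v)\le\varepsilon C$. They contribute at most the total loss of these nodes, which is at most $\varepsilon C$ by the definition of $S$. The sum is at most $C+m\eta+\varepsilon C=(1+2\varepsilon)C$. ∎

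It remains to show that the run does as well as $f^*$. The bound for each shortcut will hold for an arbitrary sequence of gradients, which is why the nodes may update at unrelated rates.

**Proposition 8**

*If $O_k\le C$, then $k_C\ge k$.*

**Proof:**

Fix an active node $v$ and a shortcut $e\in E_v$, and drop $v$ from the notation. Put $\beta=R^{-2}$. Let $f_0,\dots,f_T$ be the successive values of $f_e$, so that $f_{t+1}=f_t(1-\beta a_t)$ with $a_t=\bar g_e/(3\sigma)\in[-1,1]$.

Telescoping, and using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get
$$\beta\sum_{t<T}a_tf_t=f_0-f_T,\qquad-\beta\sum_{t<T}a_t\le\ln(f_T/f_0)+\beta^2T.$$
If $f_e^*>0$, then $f_e^*\ln(f_T/f_e^*)\le f_T$, and $\ln(f_e^*/f_0)\le\Lambda$ because $f_e^*\le\kappa$. Hence
$$\beta\sum_{t<T}a_t(f_t-f_e^*)\le f_0+f_e^*(\Lambda+\beta^2T),$$
and this also holds if $f_e^*=0$. Multiply by $3\sigma/(\beta T)$, and use $\sigma=R\theta$, $T\ge R^4\Lambda$ and $\Lambda\ge1$:
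$$\int_0^1g_e(\tau)\big(f_e(\tau)-f_e^*\big)\,d\tau\le\frac{3\theta}{R}\,(f_0+2f_e^*).$$

Now sum over all shortcuts. We have $3/R\le\varepsilon/3$, so the subgradient inequality, (4) and Proposition 7 give
$$\int_0^1\Big(\Phi\big(f(\tau),k'(\tau)\big)-\Phi\big(f^*,k'(\tau)\big)\Big)d\tau\le\frac\varepsilon3\sum_{v\text{ active}}\big(w(v)+2\theta(v)F(v)\big)\le\varepsilon C.$$

Suppose that $k(\tau)<k$ at all times. Then $k'(\tau)=k(\tau)+1\le k$. The first term of the integrand exceeds $(1+3\varepsilon)C$, and the second is at most $\Phi(f^*,k)\le(1+2\varepsilon)C$. The integral would exceed $\varepsilon C$, a contradiction. ∎

## 6. Partial Match Correspondences

The flows of a run are fractional. To round them, we find a region around the given flow on which $\Phi$ is affine.

**Proposition 9**

*If $k\le k_C$, a $k$-matching of cost at most $(1+5\varepsilon)C$ can be found in time $O(n\varepsilon^{-O(1)}+\sum_vt(v))$.*

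**Proof:**

Repeat the run to recover a flow with $\Phi(f,k)\le(1+3\varepsilon)C$. For $e\in E_v$, round $f_e$ down to $O(\rho(v))$ binary places, enough to change it by at most $\varepsilon w(v)/(\sigma(v)|E_v|)$. Lowering $f_e$ raises $\Phi$ at rate at most $\sigma(v)$. By (4), the new flow $f$ has $\Phi(f,k)\le(1+5\varepsilon)C$.

*An affine region.* Put $z=m-k$. List the internal nodes $u_1,u_2,\dots$ in order of level. Let $\Pi_j$ be the partition of $P$ obtained from the leaves by forming $u_1,\dots,u_j$, and put $G_j(g)=\sum_{U\in\Pi_j}g(U)_+$. This is nonincreasing in $j$. With $\sigma(u_0)=0$, every $g$ with $g(P)\le0$ satisfies
$$\mathcal P(g,z)=\sum_{j\ge1}\big(\sigma(u_j)-\sigma(u_{j-1})\big)\big(G_{j-1}(g)-z\big)_+.\tag{9}$$

Let $J$ be the least index with $G_J(h_f)\le z$, and call a set positive if $h_f$ is positive on it in total. If $J\ge1$, define three nested sets:

- $U_1$ is the union of the positive parts of $\Pi_{J-1}$ outside $u_J$;
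- $U_2$ is the union of $U_1$ and the positive children of $u_J$;
- $U_3=U_1\cup u_J$.

Let $\mathcal F$ consist of the leaves, the nodes $u_1,\dots,u_{J-1}$, these three sets, and $P$, omitting empty and repeated sets. Any two members are nested or disjoint.

Consider the flows $f'$ such that $h_{f'}(U)$ lies between $\lfloor h_f(U)\rfloor$ and $\lceil h_f(U)\rceil$ for all $U\in\mathcal F$. No such value changes sign strictly, so $G_j(h_{f'})$ is linear in $h_{f'}$ for $j<J$. Since $z$ is an integer,
$$G_{J-1}(h_{f'})=h_{f'}(U_2)\ge z,\qquad G_J(h_{f'})=\max\{h_{f'}(U_1),h_{f'}(U_3)\}\le z.$$
By (9), $\Phi(f',k)$ is an explicit affine function of the values $f'_e$ and $h_{f'}(U)$ on this region. If $J=0$, let $\mathcal F$ consist of the leaves, the union of the positive leaves, and $P$. Then $\mathcal P$ vanishes on the region, and the same conclusion holds.

*Rounding.* Form a graph on $\mathcal F$. Each $U\ne P$ has an edge to its smallest strict superset, carrying $h_f(U)$. Each shortcut is an edge between leaves, carrying $f_e$. The net outflow at every vertex is an integer.

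Process the binary places from the finest upward. At place $i$, all values are multiples of $2^{-i}$, and the edges that carry odd multiples have even degree at every vertex. Divide these edges into closed trails. Send $2^{-i}$ around each trail, in a direction that does not increase the affine function.

This preserves the net outflows, so the edge above $U$ still carries $h_f(U)$ for the current flow. It clears place $i$, and every value stays between its original floor and ceiling. At place $i$ we need only inspect the shortcuts that began with at least $i$ places, together with their paths in $\mathcal F$. The total time is $O(n+\sum_v|E_v|\rho(v)^2)$.

The final flow is integral and has $\Phi\le(1+5\varepsilon)C$. Every unit pays the fee $\eta$, so there are $O(m/\varepsilon)$ units. Proposition 1 completes the proof. ∎

**Proof of Theorem 1:**

The running time follows from Propositions 2–4. Proposition 9 gives the matchings, and with them $\mathrm{OPT}_k\le\hat c_k$. The case $k\le k_0$ is immediate. For $k>k_0$ we have $O_k\ge1/K$, so some budget lies in $[O_k,(1+\varepsilon)O_k]$. By Propositions 8 and 5,
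$$E[\hat c_k]\le(1+5\varepsilon)(1+\varepsilon)^2\,\mathrm{OPT}_k.$$
Dividing $\varepsilon$ by a constant gives the first part.

For the second part, consider for each budget $C$ the largest $k$ with $\mathrm{OPT}_k\le C$. There are $O(\varepsilon^{-1}\log n)$ such indices. By the first part and Markov's inequality, each satisfies $\hat c_k\le(1+2\varepsilon)\mathrm{OPT}_k$ with probability at least $1/2$. Take the pointwise minimum of $O(\log\log n+\log(1/\varepsilon))$ independent outputs. With probability at least $1/2$, it satisfies the bound at all these indices. By monotonicity it is then within $(1+2\varepsilon)(1+\varepsilon)$ of optimal at every $k$. Rescale $\varepsilon$ once more. ∎

## 7. One Matching for Every Weighting

The pyramid match forms the same correspondences whatever weights are placed on its levels. The profile lets us keep this property, with a constant error factor, for all concave costs.

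Let $\psi$ be concave and nondecreasing with $\psi(0)=0$. Let $\mathrm{OPT}^\psi_k$ be the least value of $\sum\psi(\|x-y\|)$ over $k$-matchings. For example, $\psi(t)=t/(1+t)$ measures how far the inverse-distance similarity of Grauman and Darrell falls short of $k$.

For the thresholded cost $\psi_r(t)=\min(t,r)$,
$$\mathrm{OPT}_k^{\psi_r}=\min_{0\le j\le k}\{\mathrm{OPT}_j+r(k-j)\}.\tag{10}$$
One inequality follows by extending a $j$-matching arbitrarily, and the other by keeping only the pairs of length at most $r$. So the profile also estimates every thresholded cost, at every size, within an expected factor $1+\varepsilon$.

The next result combines Theorem 1 with the doubling method of incremental approximation (Lin et al., 2010) and the reduction of concave costs to thresholds (Goel and Estrin, 2003).

**Theorem 2**

*In expected time $O(n\log n\cdot\varepsilon^{-O(d)})$, one can find an ordered $m$-matching such that, for every $k$ and every $\psi$, its first $k$ pairs have expected $\psi$-cost at most $8(1+\varepsilon)\mathrm{OPT}_k^\psi$.*

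**Proof:**

Put $\hat c_0=0$, and let $k(i)$ be the largest $k$ with $\hat c_k\le4^i$. Start at an integer $i$ with $4^i<1/K$, using $k_0$ pairs of coincident points. Suppose that the current matching $M$ has size $k(i-1)$ and cost at most $2\cdot4^{i-1}$. Find a $k(i)$-matching $M'$ of cost at most $4^i$.

The symmetric difference of $M$ and $M'$ contains $k(i)-k(i-1)$ disjoint paths, each joining points of $\mathbf X$ and $\mathbf Y$ that are free in $M$. Append the pairs formed by their ends. By the triangle inequality, the total cost becomes at most $2(2\cdot4^{i-1})+4^i=2\cdot4^i$. After $O(\log n)$ stages all of $\mathbf X$ is matched, and for every $j$ the first $j$ pairs cost at most $8\hat c_j$.

For every $j\le k$, the first $k$ pairs therefore have $\psi_r$-cost at most $8\hat c_j+r(k-j)$. By (10), their expected $\psi_r$-cost is at most $8(1+\varepsilon)$ times that of any $k$-matching. On the finitely many distances that occur, $\psi$ is a nonnegative combination of the functions $\psi_r$. Apply the bound term by term to a matching that is optimal for $\psi$. ∎

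## 8. Conclusions

In fixed dimension, linear-time partial matching need not lose a logarithmic factor, and it need not know the number of outliers. A pyramid match corrected by shortcuts estimates the optimal cost at every size within an expected factor $1+\varepsilon$, in linear total time, and it yields explicit correspondences.

The result is theoretical. The dependence on $\varepsilon$ and $d$ is large, and we report no experiments. The shortcuts depend on both sets, so we make no claim that the resulting scores form a Mercer kernel. It remains open whether the simultaneous guarantee can be had without the factor $\log\log n$, and whether the linear bound for the profile extends to features with arbitrary real weights.
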